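# Cover's theorem with a margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cover's theorem gives the probability that a uniformly random coloring of $T$ points in general position in $N$ dimensions is linearly separable. We extend his count to positive margins, for every point set and all finite $T$ and $N$. Measure the margin by the smallest perturbation of the data, in operator norm, that destroys separability. Its distribution function then agrees with that of the smallest singular value of a random half of the points, up to the probability that exactly one singular value lies at or below the level considered. For Gardner's stability parameter we obtain two-sided bounds for every convex class of functions containing zero. For independent, identically distributed inputs and in the limit of small stability, such a class stores exactly twice as many random labels as it can interpolate. For sign-symmetric data the results reduce margins in portfolio optimization and zero-sum games to singular values of random submatrices. We also show that at fixed $T/N>1$ no whitened point set has an asymptotically larger typical margin than whitened Gaussian points.

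## 1. Introduction

Many questions about random data ask whether a subspace meets an orthant. They include the storage of patterns by a perceptron, the boundedness of the maximal loss of a portfolio, the vanishing of its estimated variance under a ban on short selling, and the sign of the value of a game. For sign-symmetric data in general position they are answered by the counting formula of Cover and Wendel [1,2]. Prüser, Kondor and Engel [3] describe this network of problems. They remark that Cover's approach has not been extended to non-zero stability, and they name correlations and non-convexity as the main obstacles to further progress.

Sharp results on margins have relied on specific ensembles. Gardner's formula [4], proved in [5], concerns independent entries and infinite dimension. An exact finite-size law is known for separable samples of uniform points on the sphere [6]. The distance to ill-posedness of a linear program [7] has been analyzed by Gaussian comparison and integral geometry [8,9], and by universality for independent entries [10]. Cover's theorem, in contrast, holds for each fixed configuration.

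We show that this feature survives at positive margin. Cover's formula says roughly that a random coloring is separable as often as a random half of the points is linearly independent. Theorem 2 says that a random coloring is *robustly* separable as often as a random half is *robustly* independent, with an explicit error term. It applies to every point set, with robustness measured in operator norm. Theorem 3 gives two-sided bounds of the same kind for Gardner's stability, for any convex model containing zero. Theorem 4 finds the largest typical margin of whitened data. Throughout, either the coloring is uniformly random or the data are sign-symmetric.

The counting inequalities we use are classical [11–13]. The new observation is that they almost coincide when applied to the non-convex region where a quadratic form is negative.

## 2. Dichotomies with a margin

Let $\xi^1,\dots,\xi^T\in\mathbb R^N$ be the columns of a matrix $\Xi$. A coloring $\zeta\in\{\pm1\}^T$ is a *dichotomy* if some $w$ satisfies $\zeta_t\,w\cdot\xi^t>0$ for all $t$. Put
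$$O_\zeta=\{y\in\mathbb R^T:\zeta_ty_t\ge0\text{ for all }t\}.$$
By Farkas' lemma, $\zeta$ is a dichotomy exactly when $\Xi y\ne0$ for all non-zero $y\in O_\zeta$. For points in general position the fraction of dichotomies is [1]
$$P_{\rm d}(T,N)=2^{1-T}\sum_{i=0}^{N-1}\binom{T-1}{i}.\tag{1}$$

We define the *margin* of a coloring by
$$\sigma(\zeta)=\min\{|\Xi y|:\ y\in O_\zeta,\ |y|=1\},\tag{2}$$
where $|\cdot|$ is the Euclidean norm. This is the least operator norm of a perturbation $\Delta$ for which $\zeta$ is not a dichotomy of $\Xi+\Delta$ [7,8]. Indeed, $(\Xi+\Delta)y=0$ forces $\|\Delta\|\ge|\Xi y|$, and $\Delta=-\Xi yy^\top$ gives equality. The minimization in (2) is not convex.

From now on $\zeta$ is uniformly random. A *random half* is a uniformly random subset $S\subset\{1,\dots,T\}$. We write $\mathbb R^S$ for the vectors supported in $S$, with $\mathbb R^\emptyset=\{0\}$, and $\Xi_S$ for the columns indexed by $S$. For a matrix $B$ with $k$ columns, $s_1(B)\le\dots\le s_k(B)$ are the square roots of the eigenvalues of $B^\top B$, and $s_j(B)=\infty$ for $j>k$.

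### 2.1. Counting the orthants met by an open set

Cover adds one hyperplane at a time. We do the same, but keep track of an open set. Let $\mathcal A$ be a finite set of hyperplanes through the origin of a Euclidean space, and let $U$ be open. The components of the complement of the hyperplanes are called chambers. Let $n(U,\mathcal A)$ be the number of chambers that meet $U$. Write $b(\cdot)$ for the number of connected components and put $c(U,\mathcal A)=b(U\setminus\bigcup\mathcal A)$. Clearly $n\le c$.

Let $H\notin\mathcal A$ be a further hyperplane through the origin, and let $\mathcal A^H$ consist of the intersections of $H$ with the members of $\mathcal A$. Then
$$
\begin{aligned}
n(U,\mathcal A\cup\{H\})&\ge n(U,\mathcal A)+n(U\cap H,\mathcal A^H),\\
c(U,\mathcal A\cup\{H\})&\le c(U,\mathcal A)+c(U\cap H,\mathcal A^H).
\end{aligned}\tag{3}
$$

For the first inequality, note that the chambers of $\mathcal A^H$ are the non-empty sets $C\cap H$, where $C$ is a chamber of $\mathcal A$. Since $U$ is open, a chamber $C$ that meets $U$ leaves at least one piece that meets $U$. It leaves two such pieces if $C\cap H$ meets $U$.

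For the second, put $W=U\setminus\bigcup\mathcal A$. Each component of $W\cap H$ touches exactly one component of $W\setminus H$ on either side, because the component touched is locally constant. Form a graph with the components of $W\setminus H$ as vertices and those of $W\cap H$ as edges. The connected components of this graph partition $W$ into non-empty open sets, so there are at most $b(W)$ of them. The number of vertices of a graph is at most the number of its components plus the number of its edges. This proves (3).

For the empty arrangement, $n$ is the indicator of $U\neq\emptyset$ and $c=b(U)$. Iterating (3) over the coordinate hyperplanes gives the following statement, in which we allow $d\ge0$ unconstrained coordinates.

**Lemma 1.** *Let $U\subset\mathbb R^d\times\mathbb R^T$ be open and put $E_S=\mathbb R^d\times\mathbb R^S$. Then*
$$\#\{S:U\cap E_S\ne\emptyset\}\ \le\ \#\{\zeta:U\cap(\mathbb R^d\times O_\zeta)\ne\emptyset\}\ \le\ \sum_S b(U\cap E_S).\tag{4}$$

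The left inequality is a geometric form of the Sauer-type inequalities of Pajor and of Bollobás and Radcliffe [11,12]. The right one is the argument behind Warren's bound on sign patterns [13]. For convex $U$ the two sides coincide, as in Lawrence's theory of lopsided sets [14].

### 2.2. The margin and a random half of the points

The two sides of (4) are close whenever most sections of $U$ are empty or connected. For the set where a quadratic form is negative, a section is disconnected in only one case.

**Theorem 1.** *Let $q$ be any quadratic form on $\mathbb R^d\times\mathbb R^T$. Let $p_i$ be the probability that its restriction to $E_S$, for a random half $S$, has exactly $i$ non-positive eigenvalues. Then*
$$p_0-p_1\ \le\ \mathbb P\big(q>0\text{ on }(\mathbb R^d\times O_\zeta)\setminus\{0\}\big)\ \le\ p_0.\tag{5}$$

*Proof.* Choose $\varepsilon>0$ below every positive eigenvalue of every restriction, and below every positive minimum of $q$ over the unit vectors of a cone $\mathbb R^d\times O_\zeta$. Put $U=\{v:q(v)<\varepsilon|v|^2\}$. A cone meets $U$ exactly when $q$ fails to be positive on its non-zero vectors.

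Suppose the restriction to $E_S$ has $\nu$ non-positive eigenvalues. In suitable linear coordinates,
$$U\cap E_S=\{(v_+,v_-):|v_+|<|v_-|\},\qquad v_-\in\mathbb R^\nu .$$
Shrinking $v_+$ to zero retracts this set onto $\mathbb R^\nu\setminus\{0\}$. It is therefore empty for $\nu=0$, has two components for $\nu=1$, and is connected for $\nu\ge2$. By (4), the probability that a cone meets $U$ lies between $1-p_0$ and $1-p_0+p_1$. ∎

In the applications, sign constraints may sit on the columns of a matrix, on its rows, or on both. Let $A$ be a real $m\times n$ matrix. Let $\zeta$ and $\zeta'$ be independent random colorings of its columns and rows, and let $S$ and $S'$ be independent random halves of its columns and rows. We consider three margins, each with an associated submatrix $B$.

| Case | Margin $\sigma$ | Submatrix $B$ |
|---|---|---|
| (a) | minimum of $\lvert Ay\rvert$ over unit $y\in O_\zeta$ | all rows, columns $S$ |
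| (b) | minimum of $\operatorname{dist}(Ay,O_{\zeta'})$ over all unit $y$ | rows $S'$, all columns |
| (c) | minimum of $\operatorname{dist}(Ay,O_{\zeta'})$ over unit $y\in O_\zeta$ | rows $S'$, columns $S$ |

**Theorem 2.** *For every matrix $A$, every $s\ge0$ and each of the three cases,*
$$\mathbb P\big(s_1(B)>s\big)-\mathbb P\big(s_1(B)\le s<s_2(B)\big)\ \le\ \mathbb P(\sigma>s)\ \le\ \mathbb P\big(s_1(B)>s\big).\tag{6}$$
*In particular,*
$$\mathbb P\big(s_1(B)\le s\big)\ \le\ \mathbb P(\sigma\le s)\ \le\ 2\,\mathbb P\big(s_1(B)\le s\big).\tag{7}$$

*Proof.* In case (a), apply Theorem 1 to $q(y)=|Ay|^2-s^2|y|^2$. The non-positive eigenvalues of its restriction to $\mathbb R^S$ correspond to the singular values $s_j(B)\le s$.

In cases (b) and (c), use
$$q(y,z)=|Ay-z|^2-s^2|y|^2,\qquad z\in O_{\zeta'} .$$
This form is positive on the non-zero vectors of the relevant cone exactly when $\sigma>s$. Restrict $z$ to $\mathbb R^J$, where $J$ is the complement of $S'$ and hence also a random half. In case (c), also restrict $y$ to $\mathbb R^S$. After the substitution $z'=z-(Ay)_J$, the restricted form is $|z'|^2+|By|^2-s^2|y|^2$. By Sylvester's law of inertia, its number of non-positive eigenvalues is again the number of $s_j(B)\le s$. ∎

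For points in general position and $s=0$, case (a) has $p_0=\mathbb P(|S|\le N)$ and $p_1=\mathbb P(|S|=N+1)$. Pascal's rule turns (1) into
$$P_{\rm d}(T,N)=p_0-\frac{N+1}{T}\,p_1 .$$
The coefficient of $p_1$ equals $1$ for $T=N+1$ and tends to $0$ as $T\to\infty$. So neither coefficient in (5) can be improved.

If $A$ is random and its law is invariant under the relevant sign changes, we may average (6) over $A$. The inequality then holds for any fixed coloring. No independence or moment assumption is needed.

By (6) and (7), any deterministic limit of $s_1(B)$ is also a limit of $\sigma$. If the gap $s_2-s_1$ is small compared with the fluctuations of $s_1$, limit laws transfer as well.

**Corollary 1.** *Let the entries of $\sqrt N\,\Xi$ be independent copies of a fixed symmetric variable of variance one, and let $T/N\to\alpha\in(0,2)$. Then $\sigma\to1-\sqrt{\alpha/2}$ in probability. If the variable has an exponential moment, then*
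$$\sqrt{8N}\,\Big(\sigma-1+\sqrt{T/(2N)}\Big)$$
*converges in law to a standard Gaussian.*

*Proof.* Condition on $|S|=k$ with $k/N\to\alpha/2$. Under a finite variance alone, $s_1(\Xi_S)\to1-\sqrt{\alpha/2}$ [15]. This gives the first claim.

With an exponential moment, eigenvalue rigidity [16] places both $s_1$ and $s_2$ within $N^{-2/3+o(1)}$ of $1-\sqrt{k/N}$, with probability tending to one. Write $k=T/2+Z\sqrt T/2$, where $Z$ is asymptotically standard Gaussian. Then
$$\sqrt{k/N}=\sqrt{T/(2N)}+Z/\sqrt{8N}+o_{\mathbb P}(N^{-1/2}).$$
At the levels $s=1-\sqrt{T/(2N)}+x/\sqrt{8N}$, both bounds in (6) therefore tend to the Gaussian tail at $x$. ∎

### 2.3. The stability parameter

Gardner asks for a vector $w$ with $|w|^2=N$ and $\zeta_t\,w\cdot\xi^t\ge\kappa$ for all $t$, where $\kappa>0$. We treat a more general problem. Let $K\subset\mathbb R^T$ be any convex set containing $0$, regarded as the set of output vectors of a model. Gardner's case is $K=\{\Xi^\top w:|w|^2\le N\}$.

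Let $P(\kappa)$ be the probability that some $u\in K$ satisfies $\zeta_tu_t\ge\kappa$ for all $t$. Call a set $W$ of indices *$\kappa$-shattered* if, for every coloring of $W$, these inequalities can be met for all $t\in W$. Let $\Phi(p,\kappa)$ be the probability that a set containing each index independently with probability $p$ is $\kappa$-shattered.

Shattering is the same as interpolation: $W$ is $\kappa$-shattered exactly when every $v\in[-\kappa,\kappa]^W$ is the restriction of a vector in $K$. Only one direction needs an argument. Choose a witness $u^\zeta$ for each coloring of $W$. If $v$ were outside the convex hull of their restrictions, some $y\in\mathbb R^W$ would satisfy $y\cdot v>y\cdot u^\zeta$ for all $\zeta$. But $\zeta=\operatorname{sign}y$ gives $y\cdot u^\zeta\ge\kappa\|y\|_1\ge y\cdot v$.

We also need the combinatorial form of the left inequality in (4) [11,12]. Say that $J$ is *free* in a family $\mathcal B$ of colorings if some coloring of the complement of $J$ has all its extensions in $\mathcal B$. Then
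$$|\mathcal B|\ge\#\{J:J\text{ is free in }\mathcal B\}.\tag{8}$$
To see this, apply (4) to the interior of $\bigcup_{\zeta\in\mathcal B}O_\zeta$, which meets $\mathbb R^{J^c}$ whenever $J$ is free.

**Theorem 3.** *For every convex $K\ni0$, every $\kappa>0$ and every $0<\eta\le\frac12$,*
$$1-\frac{1-\Phi(\frac12+\eta,\ \kappa/\eta)}{\eta}\ \le\ P(\kappa)\ \le\ \Phi(\tfrac12,\kappa).\tag{9}$$

*Proof.* The upper bound is Pajor's argument. If $S$ is not $\kappa$-shattered, then $S^c$ is free in the family of colorings that cannot be realized. Now use (8).

For the lower bound put $\kappa'=\kappa/\eta$. Independently of $\zeta$, choose a set $I$ containing each index independently with probability $2\eta$. Call $(\zeta,I)$ *good* if some $u\in K$ satisfies $\zeta_tu_t\ge\kappa'$ on $I$ and $\zeta_tu_t\ge0$ off $I$.

Fix $I$ and the colors on $I$, and let $J\subset I^c$. If $I\cup J$ is $\kappa'$-shattered, some $u\in K$ equals $\kappa'\zeta$ on $I$ and vanishes on $J$. Then $J$ is free in the family of good colorings of $I^c$. By (8), the conditional probability of being good is at least the probability that $I\cup J$ is $\kappa'$-shattered for a uniform subset $J$ of $I^c$.

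The set $I\cup J$ contains each index independently with probability $2\eta+(1-2\eta)/2=\frac12+\eta$. Hence $\varphi(\zeta)=\mathbb P(\text{not good}\mid\zeta)$ satisfies
$$\mathbb E\varphi\le1-\Phi(\tfrac12+\eta,\kappa').$$

Now fix $\zeta$ and average the witnesses over $I$, using $0$ when $(\zeta,I)$ is not good. The average $\bar u$ lies in $K$, and for every $t$
$$\zeta_t\bar u_t\ \ge\ \kappa'\,\mathbb P(t\in I\text{ and good}\mid\zeta)\ \ge\ \kappa'\big(2\eta-\varphi(\zeta)\big).$$
This is at least $\kappa$ when $\varphi(\zeta)\le\eta$. Markov's inequality completes the proof. ∎

In Gardner's case, Theorem 2 gives a lower bound without the factor $\eta$.

**Corollary 2.** *Let $K=\{\Xi^\top w:|w|^2\le N\}$ with $\Xi$ arbitrary. Let $y^S\in\mathbb R^S$ be a unit vector with $|\Xi y^S|=s_1(\Xi_S)$, and put $y^\emptyset=0$. For every $\kappa>0$, with $s_j=s_j(\Xi_S)$,*
$$\mathbb P(s_1>\kappa)-\mathbb P(s_1\le\kappa<s_2)\ \le\ P(\kappa)\ \le\ \mathbb P\big(\sqrt N\,s_1\ge\kappa\|y^S\|_1\big).\tag{10}$$

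*Proof.* By the minimax theorem, the best stability of $\zeta$ is $\sqrt N$ times the distance from $0$ to the convex hull of the points $\zeta_t\xi^t$. If this distance is zero, so is $\sigma(\zeta)$. Otherwise the nearest point lies in a supporting hyperplane. By Carathéodory's theorem it equals $\Xi y$ for some $y\in O_\zeta$ with $\|y\|_1=1$ and at most $N$ non-zero entries. Then $|y|\ge N^{-1/2}$, so the best stability is at least $\sigma(\zeta)$. The lower bound follows from (6).

If $S$ is $\kappa$-shattered, take a vector $w$ that realizes the signs of $y^S$. Then $\kappa\|y^S\|_1\le w\cdot\Xi y^S\le\sqrt N s_1$. The upper bound follows from (9). ∎

As a check, take Gaussian entries of variance $1/N$ and $T/N\to\alpha\in(0,2)$. Then $y^S$ is uniform on its sphere, so $\|y^S\|_1\sim\sqrt{\alpha N/\pi}$. By (10), the limiting stability lies between
$$1-\sqrt{\alpha/2}\qquad\text{and}\qquad\sqrt{\pi/\alpha}\,\big(1-\sqrt{\alpha/2}\big).$$
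Gardner's equation $1/\alpha=\mathbb E(Z+\kappa)_+^2$, with $Z$ standard Gaussian, gives $\kappa\sim\sqrt{\pi/2}\,(2-\alpha)/4$ as $\alpha\uparrow2$. The upper bound has exactly this slope.

### 2.4. The largest possible margin

Separability depends only on the subspace $L=\{\Xi^\top w:w\in\mathbb R^N\}$ of $\mathbb R^T$. Assume $\dim L=N<T$, put $\alpha=T/N$, and define
$$\theta(\zeta)=\max\{\angle(O_\zeta,L^\perp),\ \angle(O_\zeta,L)\},$$
where $\angle$ is the smallest angle between non-zero vectors of the two sets. For whitened data, meaning $\Xi\Xi^\top=I$, the sine of the first angle is $\sigma(\zeta)$. The second angle measures how far an inseparable coloring is from being separable. The number $1/\sin\theta$ is the Grassmann condition number [17].

**Theorem 4.** *Let*
$$\theta_*(\alpha)=\tfrac12\arcsin|2/\alpha-1|.$$
*For every $N$-dimensional subspace $L\subset\mathbb R^T$ and every $0<\eta\le\pi/4-\theta_*$,*
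$$\mathbb P(\theta>\theta_*+\eta)\le2e^{-\beta^4T/8},\qquad \beta=\sin\tfrac\eta2\,\sin\tfrac{3\eta}2.\tag{11}$$
*For independent standard Gaussian points, $\theta\to\theta_*(\alpha)$ in probability as $T\to\infty$ at fixed $\alpha>1$.*

The proof is in Appendix A. Thus Gaussian data are asymptotically extremal on both sides of the transition. For every configuration, the typical angle vanishes at least linearly as $\alpha\to2$.

## 3. Margins in portfolio optimization under the variance and the maximal loss

Let $R$ be the $T\times N$ matrix of returns of $N$ assets on $T$ days. The probabilities that the two optimization problems below degenerate are computed in [3]. Theorem 2 describes how close they come to degenerating.

### 3.1. The variance without short positions

The estimated variance of a portfolio $w$ is $|Rw|^2/T$. Consider
$$v=\min_{w\ge0,\ w\ne0}\frac{|Rw|^2}{T|w|^2}.$$
For uncorrelated assets of unit variance, this is the smallest ratio of estimated to true variance among long-only portfolios.

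Assume only that the law of $R$ is unchanged when the whole time series of any one asset changes sign. This allows serial correlation, heavy tails and a common random volatility. Let $\lambda_1\le\lambda_2\le\dots$ be the eigenvalues of $R_S^\top R_S/T$ for a random half $S$ of the assets. Case (a) of Theorem 2 gives, for $x\ge0$,
$$0\le\mathbb P(v\le x)-\mathbb P(\lambda_1\le x)\le\mathbb P(\lambda_1\le x<\lambda_2).$$
In this sense, banning short positions has the same effect as removing each asset with probability one half.

For independent copies of a symmetric return of unit variance and $T/N\to\alpha>1/2$, Corollary 1 gives
$$v\to\big(1-1/\sqrt{2\alpha}\big)^2$$
in probability. Normalizing by the budget $\sum_iw_i$ instead of $|w|$ leads to the distance from the origin to the convex hull of the columns of $R$. That distance is bounded by Corollary 2.

### 3.2. The distance to an apparent arbitrage

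The maximal loss is unbounded below if some position of zero cost gains on every day of the sample. Let $A$ be the restriction of $R$ to the hyperplane $\sum_iw_i=0$, written in an orthonormal basis, and put
$$\sigma=\min_{|y|=1}|(Ay)_-|,$$
where $(\cdot)_-$ keeps the losses. This is the smallest perturbation of $A$, in operator norm, that creates a non-zero position without a losing day. It also controls the growth of the maximal loss, since the worst loss of a position $y$ is at least $\sigma|y|/\sqrt T$ when $\sigma>0$.

Assume only that the law of $R$ is unchanged when all returns of any one day change sign. The assets may now be arbitrarily correlated. By case (b), the law of $\sigma$ agrees, up to the error term in (6), with that of the smallest singular value of $A$ on a random half of the days.

Theorem 4 adds a statement that does not involve the correlations at all. Suppose $A$ has rank $N-1$ almost surely and $T/N\to\alpha>2$. With probability tending to one, some non-zero position of zero cost then satisfies
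$$|(Rw)_-|\le\big(\sin\theta_*(\alpha)+o(1)\big)|Rw| .$$
Independent Gaussian returns show that the constant cannot be lowered.

## 4. Related problems

### 4.1. The storage capacity of convex learning machines

Cover's capacity $2N$ is twice the number of points on which linear functions can interpolate. Theorem 3 shows that the factor two needs neither linearity nor a finite dimension.

For each $n$, let $\mathcal H_n$ be a convex class of real functions containing $0$. Inputs are drawn independently from an arbitrary law depending on $n$, and the events below are assumed measurable. Examples of such classes are balls in kernel spaces and ensembles with bounded total weight.

Let $\alpha_{\rm store}$ be the supremum of those $\alpha$ for which, for some $\kappa>0$, a random coloring of $\lfloor\alpha n\rfloor$ inputs is realized with stability $\kappa$ with probability tending to one. Define $\alpha_{\rm int}$ in the same way, requiring instead that the inputs be $\kappa$-shattered.

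**Corollary 3.** *For every such sequence of classes and input laws, $\alpha_{\rm store}=2\,\alpha_{\rm int}$.*

*Proof.* Average (9) over the inputs. A random subset of density $p$ is an independent sample of size $(p+o_{\mathbb P}(1))T$, and subsets of shattered sets are shattered. The upper bound therefore gives $\alpha_{\rm int}\ge\alpha_{\rm store}/2$.

Conversely, let $\alpha<2\alpha_{\rm int}$ and choose $\eta$ with $(\frac12+\eta)\alpha<\alpha_{\rm int}$. For some $\kappa'>0$ the average of $\Phi(\frac12+\eta,\kappa')$ tends to one. The lower bound then shows that random colorings are realized with stability $\eta\kappa'$. ∎

### 4.2. Zero-sum games

Let $A$ be the $m\times n$ pay-off matrix of the row player. The game has positive value unless some non-zero $y\ge0$ satisfies $Ay\le0$. The distance in operator norm from $A$ to the games of non-positive value is therefore
$$\sigma=\min_{y\ge0,\ |y|=1}|(Ay)_+| .$$
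Cover computed the probability of a positive value [18]. If the law of $A$ is invariant under sign changes of individual rows and columns, case (c) bounds the whole distribution of $\sigma$ in terms of a random half of the rows and a random half of the columns.

For example, take independent copies of a symmetric entry of variance one, and let $m/n\to\rho>1$. Then (6) and [15] give $\sigma/\sqrt n\to(\sqrt\rho-1)/\sqrt2$ in probability.

### 4.3. Non-negative principal components

For a symmetric $T\times T$ matrix $M$, let $\lambda_+$ be the maximum of $y^\top My$ over unit vectors in $O_\zeta$. Deciding whether such a maximum exceeds a given level is NP-hard in general [19]. Let $M_S$ be the principal submatrix on a random half. Theorem 1, applied to $\lambda|y|^2-y^\top My$, gives for every $M$ and $\lambda$
$$\mathbb P\big(\lambda_{\max}(M_S)\ge\lambda\big)\le\mathbb P(\lambda_+\ge\lambda)\le2\,\mathbb P\big(\lambda_{\max}(M_S)\ge\lambda\big).$$

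Suppose the entries of $\sqrt T M$ on and above the diagonal are independent copies of a symmetric variable with variance one and finite fourth moment. Then $\lambda_{\max}(M_S)\to\sqrt2$ [20], and hence $\lambda_+\to\sqrt2$. This explains the value found for Gaussian noise by Montanari and Richard [21].

### 4.4. Random walks

The positions of a random walk are strongly correlated and cannot be reflected one at a time. Kabluchko, Vysotsky and Zaporozhets [22] found the analogue of (1) by replacing orthants with chambers of a reflection group. The same replacement works at positive margin.

**Theorem 5.** *Let $g$ be a uniformly random element of a finite reflection group on $\mathbb R^T$, let $C$ be a closed chamber, and let $q$ be a quadratic form. Let $p_i$ be the probability that the restriction of $q$ to the fixed space $\operatorname{Fix}g$ has exactly $i$ non-positive eigenvalues. Then*
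$$p_0-p_1\le\mathbb P\big(q>0\text{ on }gC\setminus\{0\}\big)\le p_0.$$

*Proof.* Iterate (3) over the reflecting hyperplanes. The recursion ends with empty arrangements on intersections $F$ of these hyperplanes. Each $F$ occurs a number $m(F)$ of times that does not depend on $U$. We obtain (4), with chambers in place of orthants and with the subspaces $F$ weighted by $m(F)$.

To find the weights, take for $U$ a small ball around a generic point of an intersection $F_0$. The two bounds then coincide. So $\sum_{F\supset F_0}m(F)$ is the number of closed chambers containing that point.

The group acts simply transitively on chambers, and the stabilizer of a point acts simply transitively on the closed chambers containing it. Moreover, every fixed space is an intersection of reflecting hyperplanes [23, Chapter 1]. Hence
$$\sum_{F\supset F_0}m(F)=\#\{g:\operatorname{Fix}g\supset F_0\}.$$
Induction on the codimension gives $m(F)=\#\{g:\operatorname{Fix}g=F\}$. The proof of Theorem 1 now applies unchanged. ∎

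These weights are the ones in Zaslavsky's count of chambers [24]. They also govern Euclidean projections onto chambers [25].

Now let $X$ be the $N\times T$ matrix of increments of a walk, with a law invariant under permutations and sign changes of the increments. The non-negative combinations of the positions are the vectors $Xy$ with $y_1\ge\dots\ge y_T\ge0$. Let $\sigma$ be the minimum of $|Xy|$ over unit vectors of this cone. It is the smallest perturbation of the increments that brings the origin into the convex hull of the $T$ positions.

The cone is a chamber of the group of signed permutations. The fixed space of a signed permutation has one basis vector for each cycle whose signs multiply to $+1$. On a cycle of length $\ell$ this vector has entries $\pm\ell^{-1/2}$. Theorem 5 therefore gives (6) with the following matrix $B$:

1. Cut the time axis into blocks whose lengths are the cycle lengths of a uniformly random permutation.
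2. Keep each block independently with probability one half.
3. For each block kept, take as a column the sum of its increments divided by the square root of its length.

## 5. Discussion

Cover's recursion determines more than the location of a transition. For the operator-norm margin it gives the whole distribution, up to an explicit error, in terms of the spectrum of a random half of the data. The argument uses sign symmetry and nothing else about the data. For this reason it tolerates correlations, heavy tails and the non-convexity of the optimization problem.

For Gardner's stability we have bounds and not an exact law. They give the factor two in the capacity of convex models at small stability, and the upper bound has the exact slope for Gaussian patterns at the transition. We do not know whether the loss of the factor $\eta$ in the stability in (9) is necessary. Negative values of $\kappa$ and data without sign symmetry are not covered.

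## Appendix A. Proof of Theorem 4

**The upper bound.** Let $\Pi$ be the orthogonal projection onto $L$ or onto $L^\perp$, and write its rank as $\delta T$. In both cases $|2\delta-1|=\sin2\theta_*$. Put
$$\mu=\sin^2(\theta_*+\eta),\qquad z=\sin^2(\theta_*+\eta/2).$$
The minimum of $y^\top\Pi y$ over unit $y\in O_\zeta$ is $\sin^2\angle(O_\zeta,\ker\Pi)$. Let $\mathcal F$ be the family of sets $S$, including the empty set, for which $\Pi_S-\mu I$ is positive definite. By Theorem 1 it suffices to show that
$$2^{-T}|\mathcal F|\le e^{-\beta^4T/8}.$$
This is an estimate of Alon–Boppana type. It is in line with the extremal role of the MANOVA spectrum proposed in [26].

Since $\theta_*+\eta\le\pi/4$, the addition formulas give
$$
\begin{aligned}
\mu-z&=\sin(2\theta_*+\tfrac{3\eta}2)\sin\tfrac\eta2\ \ge\ \beta,\\
\sqrt{z(1-z)}-|\delta-\tfrac12|&=\cos(2\theta_*+\tfrac\eta2)\sin\tfrac\eta2\ \ge\ \beta .
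\end{aligned}\tag{A1}
$$

Let $M=\Pi-zI$. For $S\in\mathcal F$, all eigenvalues of $M_S$ are at least $\beta$. For $t\notin S$ define the Schur complement
$$a_t(S)=M_{tt}-M_{tS}M_S^{-1}M_{St}.$$
We have $|M_{St}|^2\le\Pi_{tt}(1-\Pi_{tt})\le\frac14$ and $M_{tt}\ge-\frac12$. Hence $a_t(S)\ge-1/\beta$. For $t\in S$,
$$(M_S^{-1})_{tt}=1/a_t(S\setminus t)>0 .$$

Because $\Pi^2=\Pi$, we have $M^2=(1-2z)M+z(1-z)I$. Therefore
$$\sum_{t\notin S}M_{St}M_{tS}=(1-2z)M_S+z(1-z)I-M_S^2 .$$
Multiplying by $M_S^{-1}$ and taking the trace yields
$$\sum_{t\notin S}a_t(S)+\sum_{t\in S}\frac{z(1-z)}{a_t(S\setminus t)}=(\delta-z)T-(1-2z)|S|.\tag{A2}$$

Average (A2) over $S$ uniform in $\mathcal F$, and write the mean of $|S|$ as $(1-\gamma)T/2$. The family $\mathcal F$ is closed under taking subsets. So the pairs $(S,t)$ with $t\notin S$ and $S\cup t\in\mathcal F$ correspond bijectively to the pairs $(S',t)$ with $t\in S'\in\mathcal F$. Corresponding terms in (A2) add up to
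$$a+z(1-z)/a\ \ge\ 2\sqrt{z(1-z)},\qquad a=a_t(S)>0.$$
On average, $\gamma T\ge0$ terms of the first sum remain unpaired, and each is at least $-1/\beta$. Dividing by $T$, we obtain
$$(1-\gamma)\sqrt{z(1-z)}-\frac\gamma\beta\ \le\ \delta-\frac12+\frac{(1-2z)\gamma}2 .$$
Together with (A1) this gives $\beta\le\gamma(1/\beta+1)\le2\gamma/\beta$. Hence $\gamma\ge\beta^2/2$.

Let $h$ be the binary entropy function. Subadditivity of entropy and concavity of $h$ give
$$\ln|\mathcal F|\le T\,h\big(\tfrac{1-\gamma}2\big)\le T\big(\ln2-\tfrac{\gamma^2}2\big)\le T\big(\ln2-\tfrac{\beta^4}8\big).$$
Adding the bounds for the two projections proves (11).

**Gaussian points.** Here $L$ and $L^\perp$ are uniformly random subspaces, and one of them has codimension $k=T(1+\sin2\theta_*)/2$. We use Gordon's escape theorem [9]. Let $E$ be a closed subset of the unit sphere with $\mathbb E\max_{v\in E}G\cdot v\le(1-c)\sqrt k$, where $G$ is a standard Gaussian vector and $c>0$ is fixed. Then a uniformly random subspace of codimension $k\to\infty$ misses $E$ with probability tending to one.

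If $\theta_*=0$ there is nothing more to prove. Otherwise fix $0<\phi<\theta_*$, and let $E$ consist of the unit vectors within angle $\phi$ of $O_\zeta$. The angle between $G$ and $O_\zeta$ tends to $\pi/4$. So the expectation above is at most $(\cos(\pi/4-\phi)+o(1))\sqrt T$. Since
$$\cos^2(\pi/4-\phi)=\frac{1+\sin2\phi}2<\frac kT,$$
we get $\theta>\phi$ with probability tending to one. Together with (11), this proves $\theta\to\theta_*$. ∎
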